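# Existence of solutions for discontinuous generalized vector quasivariational inequalities: two criteria versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized vector quasivariational inequalities with a moving cone are studied on compact convex subsets of Hausdorff topological vector spaces. A solution must supply one operator that works for all feasible test points. The data are assumed to be convex, the operator to have compact convex values, and the constraint mapping to have open lower sections and a closed fixed point set. Semicontinuity of the operator and of the cone is replaced by a closedness condition for polytopes of test points. A solution exists if, at each fixed point of the constraint mapping outside an open set of semicontinuity, there are at most two criteria, or the value of the operator has dimension at most one, or the constraint set has dimension at most two. All three bounds are sharp. For a fixed cone, the closedness and convexity hypotheses alone guarantee a solution if and only if the dual cone has dimension at most two. These results correct and extend an existence theorem of Long and Huang.

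*MSC2020:* primary 49J40; secondary 47H04, 55M20.

*Keywords:* generalized vector quasivariational inequality, discontinuous set-valued mapping, moving cone, existence of solutions, acyclic set.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1980]. When the operator $T$ is set-valued, there are two notions of solution. One may allow $t\in T(x^*)$ to depend on the test point $y$, or one may ask for a single $t^*\in T(x^*)$ that works for every $y$ (see, for example, [Konnov and Yao 1997; Khanh and Luu 2004]). We speak of a *weak solution* in the first case and of a *solution* in the second. For scalar problems with convex data and compact convex $T(x)$, the two notions agree by the minimax theorem. For vector problems they do not.

Solutions are usually obtained from fixed point theorems, with $T$ upper semicontinuous; see [Lin and Park 1998] for scalar and [Chen et al. 2005] for vector quasiequilibrium problems. In the scalar case there is also a theory without semicontinuity of $T$, developed in [Ricceri 1985; Cubiotti 1992; Yao 1995; Cubiotti and Yuan 1996]. It requires only that certain sets of states, each defined by one test point or direction, be closed. That theory passes to a vector problem with a fixed cone when some positive functional turns the data into scalar data satisfying its hypotheses. Vector problems with discontinuous multifunctions on normed spaces, for a fixed cone in $\mathbb R^n$, were treated by Kien et al. [2009].

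Long and Huang [2008, Theorem 3.1] stated an existence theorem for moving cones in Hausdorff topological vector spaces, under a closedness condition that involves only the order and one test point at a time. Their argument produces a weak solution, and its last step interchanges two quantifiers. Example 3.2 below shows that the stated conclusion can fail, even in the plane with two criteria and a convex-valued operator. Also, their constraint mapping $K$ is closed and has open lower sections. Each $K^{-1}(y)$ is then both open and closed, so $K$ is constant on a convex domain.

In this paper we determine when an order-closedness condition of this type does give a solution. We impose it on polytopes of test points; for scalar problems and for single-valued operators this is equivalent to the condition of Long and Huang. We assume convex data, a compact convex domain and compact convex sets $T(x)$. The mapping $K$ has convex values, a closed fixed point set and open lower sections; if the domain is a polytope, lower semicontinuity can replace the last assumption. Theorem 3.1 shows that no further continuity is needed at points where

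- the cone is an intersection of at most two closed half-spaces, or
- $T(x)$ is a point or a segment, or
- $K(x)$ has dimension at most two.

The usual semicontinuity assumptions are required only on an open set containing the remaining fixed points of $K$. In particular, none are required for two criteria. The theorem applies to problems in which $T$ has no upper semicontinuous selection and no linear scalarization satisfies the scalar closedness condition (Example 3.1).

The restrictions cannot be relaxed. For every cone whose dual has dimension at least three, one point of discontinuity can destroy solvability (Theorem 3.2). This happens already with three criteria, a triangle of operators and a three-dimensional domain (Example 3.3).

The main new step is Theorem 2.1, which shows that a certain nonconvex set of normals is acyclic in the three cases above. The passage from acyclicity to existence follows the method of Eilenberg and Montgomery [1946], and the reduction to a polytope is the compactness argument familiar from [Fan 1961].

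## 2. Normal sets for generalized vector quasivariational inequalities

Let $X$ and $Y$ be real Hausdorff topological vector spaces and $E\subseteq X$ a nonempty convex set. The space $L(X,Y)$ of continuous linear operators carries any vector topology for which the evaluations $t\mapsto\langle t,u\rangle$, $u\in X$, are continuous. For $x\in E$, let $C(x)\ne Y$ be a closed convex cone with nonempty interior; it need not be pointed. Let
$$K:E\to2^E,\qquad T:E\to2^{L(X,Y)},\qquad \eta:E\times E\to X,\qquad h:E\times E\to Y,$$
and put
$$F(x,t,y)=\langle t,\eta(y,x)\rangle+h(y,x),\qquad S=\{x\in E:x\in K(x)\}.$$
We consider the following generalized vector quasivariational inequality (GVQVI): find $x^*\in S$ and $t^*\in T(x^*)$ such that
$$F(x^*,t^*,y)\notin-\operatorname{int}C(x^*)\qquad\text{for all }y\in K(x^*).\tag{1}$$

**Remark 2.1.** This is problem (10) of [Long and Huang 2008], with $T(x)$ written for their $T(x,x)$. If $K(x)=E$, $\eta(y,x)=y-x$ and $h=0$, it is the problem considered in [Konnov and Yao 1997].

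For $N\subseteq E$, set
$$\Sigma(N)=\{x\in E:\text{ there is }t\in T(x)\text{ with }F(x,t,y)\notin-\operatorname{int}C(x)\text{ for all }y\in N\}.$$
Thus $x$ solves (1) exactly when $x\in S\cap\Sigma(K(x))$. The closedness condition of Long and Huang says that $\Sigma(\{y\})$ is closed for every $y\in E$.

Let $C(x)^*$ be the cone of continuous linear functionals that are nonnegative on $C(x)$. Choose $e(x)\in\operatorname{int}C(x)$ and put
$$B(x)=\{\lambda\in C(x)^*:\lambda(e(x))=1\}.$$
The elements of $B(x)$ are bounded by $1$ in absolute value on the neighborhood $(C(x)-e(x))\cap(e(x)-C(x))$ of $0$. Hence $B(x)$ is convex, equicontinuous and weak\* compact, and $(\lambda,z)\mapsto\lambda(z)$ is continuous on $B(x)\times Y$. The separation theorem for open convex sets shows that $B(x)\ne\varnothing$ and that
$$z\in-\operatorname{int}C(x)\iff\lambda(z)<0\quad\text{for all }\lambda\in B(x).\tag{2}$$

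The dimension of a convex set is that of its affine hull. A *polytope* is the convex hull $\operatorname{co}N$ of a nonempty finite set $N$. A nonempty compact Hausdorff space is *acyclic* if its reduced Čech cohomology with integer coefficients vanishes. Contractible compact Hausdorff spaces are acyclic, and acyclic spaces are connected.

We use two classical results. The first is a direct consequence of the minimax theorem.

**Lemma 2.1** ([Fan 1953]). *Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space and $M$ a convex set. Let $g:A\times M\to\mathbb R$ be affine and continuous in the first variable and convex in the second. If no $y\in M$ satisfies $g(a,y)<0$ for all $a\in A$, then $g(a,\cdot)\ge0$ on $M$ for some $a\in A$.*

**Lemma 2.2** (Vietoris–Begle; see [Spanier 1966, Section 6.9]). *A continuous surjection between compact Hausdorff spaces with acyclic fibers induces isomorphisms in Čech cohomology. In particular, one of the two spaces is acyclic if and only if the other is.*

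**Definition 2.1.** Let $\mathbb S^{n-1}$ be the unit sphere of $\mathbb R^n$. The *normal set* of $D\subseteq\mathbb R^n$ is
$$\nu(D)=\{v\in\mathbb S^{n-1}:v\cdot y\le0\text{ for all }y\in D\}.$$

**Lemma 2.3.** *If $D$ is nonempty and convex and $0\notin D$, then $\nu(D)$ is nonempty, compact and contractible.*

*Proof.* Compactness is clear. Proper separation of $0$ and $D$ [Rockafellar 1970, Theorem 11.3] gives $w\in\nu(D)$ with $-w\notin\nu(D)$. Normalizing $(1-s)v+sw$, $0\le s\le1$, contracts $\nu(D)$ to $w$. □

**Lemma 2.4.** *Let $M\subseteq\mathbb R^n$ be convex, with $0\in M$ and $\operatorname{int}M\ne\varnothing$. Let $(f_0^a,f_1^a)_{a\in A}$ be a nonempty, pointwise bounded family of pairs of real convex functions on $M$ that vanish at $0$. For $c\in[0,1]$, put*
$$g_c=\sup_{a\in A}\big((1-c)f_0^a+cf_1^a\big),\qquad D_c=\{y\in M:g_c(y)<0\}.$$
*If every $D_c$ is nonempty, then $Z=\bigcup_{c\in[0,1]}\nu(D_c)$ is compact and acyclic.*

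*Proof.* Each $g_c$ is finite and convex and vanishes at $0$. Hence $O_c=D_c\cap\operatorname{int}M$ is nonempty, open, convex and dense in $D_c$, and $0\notin D_c$. Put $Z_c=\nu(D_c)=\nu(O_c)$. Since $O_c$ is open, a unit vector $v$ satisfies
$$v\in Z_c\iff v\cdot y<0\quad\text{for all }y\in O_c.\tag{3}$$
For fixed $y$, the function $c\mapsto g_c(y)$ is Lipschitz. Therefore $\{(v,c):v\in Z_c\}$ is closed, and $Z$ is compact.

*Step 1.* Let $0<b\le1$, and let finitely many $y_i\in O_{c_i}$ and $\alpha_i>0$ satisfy
$$\sum_i\alpha_i(b-c_i)y_i=0.$$
We claim that $z=\varepsilon\sum_i\alpha_iy_i$ belongs to $O_b$ for small $\varepsilon>0$.

If $\varepsilon\sum_i\alpha_i\le1$, then $z\in\operatorname{int}M$. Moreover,
$$(1-b)z=\varepsilon\sum_i\alpha_i(1-c_i)y_i,\qquad bz=\varepsilon\sum_i\alpha_ic_iy_i.$$
A convex function $f$ with $f(0)=0$ satisfies $f(\sum w_iy_i)\le\sum w_if(y_i)$ whenever $w_i\ge0$ and $\sum w_i\le1$. So for small $\varepsilon$, independent of $a$,
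$$(1-b)f_0^a(z)\le\varepsilon\sum_i\alpha_i(1-c_i)f_0^a(y_i),\qquad bf_1^a(z)\le\varepsilon\sum_i\alpha_ic_if_1^a(y_i).$$
When $b=1$, the first inequality comes from the weights $w_i=\varepsilon\alpha_i(1-c_i)$, for which $\sum w_iy_i=0$. Adding and taking the supremum over $a$ gives
$$g_b(z)\le\varepsilon\sum_i\alpha_ig_{c_i}(y_i)<0.$$

*Step 2.* Let $\sigma\subseteq[0,1]$ be nonempty and finite, let $r\in[0,1]$, and put $\sigma_r=\{\min(c,r):c\in\sigma\}$. We claim that
$$\bigcap_{c\in\sigma}Z_c\ne\varnothing\quad\Longrightarrow\quad\bigcap_{c\in\sigma_r}Z_c\ne\varnothing.\tag{4}$$

We may assume that $r<b=\max\sigma$. Take $v$ in the first intersection and suppose that the second is empty. By Lemma 2.3, $0\in\operatorname{co}\bigcup_{c\in\sigma_r}O_c$. Thus $\sum_iw_iy_i=0$ with $w_i>0$, $y_i\in O_{c_i}$ and $c_i\in\sigma_r$.

Put $\alpha_i=w_i/(b-c_i)$. Step 1 and (3) give $v\cdot\sum_i\alpha_iy_i<0$. On the other hand,
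$$\sum_i\alpha_iy_i=\sum_iw_i\Big(\frac1{b-c_i}-\frac1{b-r}\Big)y_i.$$
The terms with $c_i=r$ vanish. In every other term the coefficient is negative and $c_i\in\sigma$, so that $v\cdot y_i<0$. Hence $v\cdot\sum_i\alpha_iy_i\ge0$, a contradiction.

*Step 3.* Let $\mathcal P$ be the compact metrizable space of probability measures on $[0,1]$, and set
$$W=\{(v,\mu)\in\mathbb S^{n-1}\times\mathcal P:v\in Z_c\text{ for all }c\in\operatorname{supp}\mu\}.$$
If $\mu_k\to\mu$, each point of $\operatorname{supp}\mu$ is a limit of points $c_k\in\operatorname{supp}\mu_k$. Therefore $W$ is compact.

The first projection maps $W$ onto $Z$. Its fiber over $v$ is the convex set of probability measures on the compact set $\{c:v\in Z_c\}$. The second projection maps $W$ onto a compact set $\mathcal N\subseteq\mathcal P$. Its fiber over $\mu\in\mathcal N$ is $\nu(\operatorname{co}\bigcup_{c\in\operatorname{supp}\mu}O_c)$, which is contractible by (3) and Lemma 2.3. By Lemma 2.2, it suffices to show that $\mathcal N$ is contractible.

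Let $\mu_r$ be the image of $\mu\in\mathcal N$ under $c\mapsto\min(c,r)$. Its support is the image of $\operatorname{supp}\mu$. By (4), the compact sets $Z_c$, $c\in\operatorname{supp}\mu_r$, have the finite intersection property, so $\mu_r\in\mathcal N$. The mapping $(r,\mu)\mapsto\mu_r$ is continuous, $\mu_1=\mu$, and $\mu_0$ is the point mass at $0$. This contracts $\mathcal N$. □

**Theorem 2.1.** *Let $A$ and $B$ be nonempty compact convex subsets of Hausdorff topological vector spaces, and let $M\subseteq\mathbb R^n$ be convex with $0\in M$. Let $f:A\times B\times M\to\mathbb R$. Assume that each $f(\cdot,\cdot,y)$ is continuous and separately affine, and that each $f(t,\lambda,\cdot)$ is convex and vanishes at $0$. Assume also that*
$$P_t=\{y\in M:f(t,\lambda,y)<0\text{ for all }\lambda\in B\}$$
*is nonempty for every $t\in A$. If $\dim A\le1$, or $\dim B\le1$, or $\dim M\le2$, then $Z=\bigcup_{t\in A}\nu(P_t)$ is compact and acyclic.*

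*Proof.* For each $y$, the set $\{t:y\in P_t\}$ is open. Hence
$$H=\{(t,v):t\in A,\ v\in\nu(P_t)\}$$
is compact, and so is $Z$.

Let $V$ be the linear span of $M$. By Lemma 2.3 applied in $V$, the set $Z\cap V$ is nonempty. Orthogonal projection maps $Z$ onto the closed unit ball of $V^\perp$, and each fiber is a point or a scaled copy of $Z\cap V$. By Lemma 2.2, it suffices to treat $Z\cap V$. We may therefore assume that $V=\mathbb R^n$, so that $\operatorname{int}M\ne\varnothing$.

If $A=[t_0,t_1]$, apply Lemma 2.4 to the pairs $(f(t_0,\lambda,\cdot),f(t_1,\lambda,\cdot))$, $\lambda\in B$. Here $D_c=P_{(1-c)t_0+ct_1}$.

If $B=[\lambda_0,\lambda_1]$, use the pairs $(f(t,\lambda_0,\cdot),f(t,\lambda_1,\cdot))$, $t\in A$. With $\lambda_c=(1-c)\lambda_0+c\lambda_1$, we have
$$D_c=\{y\in M:f(t,\lambda_c,y)<0\text{ for all }t\in A\}.$$
If $D_c$ were empty, Lemma 2.1 would give a $t$ with $P_t=\varnothing$. So every $D_c$ is nonempty. For a unit vector $v$, put $M_v=\{y\in M:v\cdot y>0\}$. By Lemma 2.1, applied once in $\lambda$ and once in $t$, the following statements are equivalent:

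- $P_t\cap M_v=\varnothing$ for some $t$;
- $f(t,\lambda,\cdot)\ge0$ on $M_v$ for some $(t,\lambda)$;
- $D_c\cap M_v=\varnothing$ for some $c$.

Thus $Z=\bigcup_c\nu(D_c)$, and Lemma 2.4 applies.

Finally, let $n\le2$. By Lemmas 2.2 and 2.3, $H$ is acyclic, and so is the part of $H$ over any segment in $A$. If $n=1$, then $Z$ is connected, hence a point. If $n=2$, the first cohomology group of $H$ vanishes, so the projection $H\to\mathbb S^1$ has a continuous angle function $\theta:H\to\mathbb R$. Suppose that the compact interval $\theta(H)$ has length at least $2\pi$. Choose $(t_0,v_0),(t_1,v_1)\in H$ at which the values of $\theta$ differ by $2\pi$. The part of $H$ over $[t_0,t_1]$ is connected, so $\bigcup_{t\in[t_0,t_1]}\nu(P_t)=\mathbb S^1$. This contradicts the case $\dim A\le1$. Hence $Z$ is an arc or a point. □

**Remark 2.2.** A related contrast between segments and triangles is known for products of convex sets of complex numbers. Li et al. [2015] showed that such a product is star-shaped when one factor is a segment, but need not be when both are triangles.

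## 3. Existence theorems for discontinuous generalized vector quasivariational inequalities

**Definition 3.1.** A mapping $\phi:E\to Y$ is *$C(x)$-convex* if
$$s\phi(y_1)+(1-s)\phi(y_2)-\phi(sy_1+(1-s)y_2)\in C(x)$$
for all $y_1,y_2\in E$ and $s\in[0,1]$.

**Definition 3.2.** The data are *semicontinuous on* a relatively open set $U\subseteq E$ if $T$ is upper semicontinuous on $U$ and, for every $y\in E$, the set
$$\{(x,t):x\in U,\ t\in T(x),\ F(x,t,y)\notin-\operatorname{int}C(x)\}$$
is closed in the graph of $T|_U$. The empty set is allowed as $U$.

**Theorem 3.1.** *Suppose that:*

(i) *$E$ is compact and convex, each $K(x)$ is nonempty and convex, and $S$ is closed;*

(ii) *either $K^{-1}(y)$ is open in $E$ for every $y\in E$, or $E$ is a polytope and $K$ is lower semicontinuous;*

(iii) *each $T(x)$ is nonempty, compact and convex;*

(iv) *for $x\in E$ and $t\in T(x)$, the mapping $F(x,t,\cdot)$ is $C(x)$-convex and $F(x,t,x)=0$;*

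(v) *$\Sigma(Q)$ is closed for every polytope $Q\subseteq E$;*

(vi) *the data are semicontinuous on a relatively open set $U\subseteq E$, and each $x\in S\setminus U$ satisfies at least one of*
$$\text{(a) }\dim C(x)^*\le2,\qquad\text{(b) }\dim T(x)\le1,\qquad\text{(c) }\dim K(x)\le2.$$

*Then there exist $x^*\in S$ and $t^*\in T(x^*)$ satisfying* (1).

*Proof.* Suppose that there is no solution. For $t\in T(x)$, put
$$P(x,t)=\{y\in E:F(x,t,y)\in-\operatorname{int}C(x)\}.$$
By (iv), this set is convex and does not contain $x$. For fixed $x$ and $y$, the set $\{t\in T(x):y\in P(x,t)\}$ is open in $T(x)$. Note that $x\notin\Sigma(N)$ exactly when $N$ meets $P(x,t)$ for every $t\in T(x)$. In particular,
$$K(x)\cap P(x,t)\ne\varnothing\qquad\text{for }x\in S,\ t\in T(x).\tag{5}$$

*Step 1: reduction to a polytope.* Assume the first alternative in (ii). For $x\in S$, (5) and the compactness of $T(x)$ give a nonempty finite set $N_x\subseteq K(x)$ that meets every $P(x,t)$. Put
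$$V_x=\Big(\bigcap_{y\in N_x}K^{-1}(y)\Big)\setminus\Sigma(\operatorname{co}N_x).$$
For $x\notin S$, choose $y\in K(x)$ and put $N_x=\{y\}$ and $V_x=K^{-1}(y)\setminus S$. In both cases $V_x$ is an open neighborhood of $x$.

Choose a finite subcover $V_{x_1},\dots,V_{x_m}$ of $E$ and let $Q=\operatorname{co}\bigcup_jN_{x_j}$. Then $K(x)\cap Q\ne\varnothing$ for all $x$, and $K(x)\cap Q$ meets every $P(x,t)$ when $x\in S$. So the problem on $Q$ with constraint mapping $x\mapsto K(x)\cap Q$ has no solution. This mapping has open lower sections and is therefore lower semicontinuous. The other hypotheses are inherited, with $U\cap Q$ in place of $U$.

We may thus assume that $K$ is lower semicontinuous and that $E$ is a polytope with nonempty interior in $\mathbb R^n$. By (5), $n\ge1$. For $t\in T(x)$, define
$$D(x,t)=\begin{cases}K(x)\cap P(x,t),&x\in S,\\K(x),&x\notin S,\end{cases}$$
and
$$Z(x,t)=\nu(D(x,t)-x),\qquad Z(x)=\bigcup_{t\in T(x)}Z(x,t).$$
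Each $Z(x,t)$ is nonempty and contractible by Lemma 2.3.

*Step 2: closed graphs.* We show that
$$G=\{(x,v):x\in E,\ v\in Z(x)\}$$
is closed in $E\times\mathbb S^{n-1}$, and that
$$G_U=\{(x,t,v):x\in U,\ t\in T(x),\ v\in Z(x,t)\}$$
is closed in $(\operatorname{graph}T|_U)\times\mathbb S^{n-1}$.

Suppose first that $x\notin S$ and $v\notin Z(x)$. Then $v\cdot(y-x)>0$ for some $y\in K(x)$. Since $K$ is lower semicontinuous and $S$ is closed, $v'\notin Z(x')$ for all $(x',v')$ near $(x,v)$. This deals with both sets at points over $E\setminus S$.

Now let $x\in S$, $t\in T(x)$ and $v\notin Z(x,t)$. Choose $y\in K(x)\cap P(x,t)$ with $v\cdot(y-x)>0$. By (2), $P(x,t)$ is the set where the finite convex function $\max_{\lambda\in B(x)}\lambda(F(x,t,\cdot))$ is negative. A finite convex function on a polytope is upper semicontinuous [Rockafellar 1970, Theorem 10.2], so $P(x,t)$ is open in $E$.

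Intersecting $E$ with a small cube centered at $y$, we obtain a finite set $N_t\subseteq P(x,t)$ such that $\operatorname{co}N_t$ is a neighborhood of $y$ in $E$ on which $v\cdot(\,\cdot\,-x)$ is positive. There is then a neighborhood $W_t$ of $(x,v)$ such that, for $(x',v')\in W_t$,
$$K(x')\cap\operatorname{co}N_t\ne\varnothing,\qquad v'\cdot(y'-x')>0\quad\text{for all }y'\in\operatorname{co}N_t.\tag{6}$$

If $x\in U$, then $N_t\subseteq P(x',t')$ for all $(x',t')$ near $(x,t)$ in the graph of $T$. By convexity and (6), $v'\notin Z(x',t')$ for all $(x',t',v')$ near $(x,t,v)$. Thus $G_U$ is closed.

For $G$ we need an elementary fact: if $P$ and $R$ are convex, then
$$\{y:\operatorname{co}(\{y\}\cup R)\cap P\ne\varnothing\}\quad\text{is convex}.\tag{7}$$
This is clear if $R$ is empty or meets $P$. Otherwise, let $p=\alpha y+(1-\alpha)q$ and $p'=\alpha'y'+(1-\alpha')q'$ lie in $P$, where $q,q'\in R$ and $\alpha,\alpha'\in(0,1]$. The convex combination of $p$ and $p'$ with weights proportional to $s/\alpha$ and $(1-s)/\alpha'$ lies in $\operatorname{co}(\{sy+(1-s)y'\}\cup R)$. This proves (7).

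Let $x\in S$ and $v\notin Z(x)$, and construct $N_t$ and $W_t$ for every $t\in T(x)$. By compactness, there are $t_1,\dots,t_k$ such that each $P(x,t)$, $t\in T(x)$, contains some $N_{t_i}$. Hence
$$x\notin\Sigma(\operatorname{co}\{y_1,\dots,y_k\})\qquad\text{for all }(y_1,\dots,y_k)\in N_{t_1}\times\dots\times N_{t_k}.$$
There are finitely many such tuples. By (v), the same relations hold for all $x'$ near $x$.

Take $(x',v')\in\bigcap_iW_{t_i}$ with $x'$ this near, and take $t'\in T(x')$. Applying (7) in one coordinate at a time, we see that $\operatorname{co}\{y_1,\dots,y_k\}$ meets $P(x',t')$ for all choices $y_i\in\operatorname{co}N_{t_i}$. By (6), we can choose every $y_i$ in $K(x')$. This gives $y'\in K(x')\cap P(x',t')$ with $v'\cdot(y'-x')>0$. Since $t'$ was arbitrary, $v'\notin Z(x')$. Thus $G$ is closed.

*Step 3: an acyclic space over $E$.* Since $T$ is upper semicontinuous with compact values on $U$, the part of $G_U$ over any compact subset of $U$ is compact. In particular, $G_U$ is locally compact and Hausdorff. Let $G_U\cup\{\infty\}$ be its one-point compactification, with $\infty$ isolated if $G_U$ is compact. In $G\times(G_U\cup\{\infty\})$, consider
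$$\widehat G=\{((x,v),\infty):(x,v)\in G,\ x\notin U\}\ \cup\ \{((x,v),(x,t,v)):(x,t,v)\in G_U\}.$$

This set is closed. Indeed, a limit point whose second component lies in $G_U$ belongs to the second set. A limit point $((x,v),\infty)$ cannot have $x\in U$, since the part of $G_U$ over a compact neighborhood of $x$ in $U$ is compact. Hence $\widehat G$ is compact.

The projection $\widehat G\to E$ is onto, and its fibers are acyclic:

- For $x\in U$, the fiber is $\{(t,v):t\in T(x),\ v\in Z(x,t)\}$. It maps onto $T(x)$ with contractible fibers, so Lemma 2.2 applies.
- For $x\notin U\cup S$, the fiber is $\nu(K(x)-x)$, which is contractible.
- For $x\in S\setminus U$, the fiber is $Z(x)$. Apply Theorem 2.1 with $A=T(x)$, $B=B(x)$, $M=K(x)-x$ and $f(t,\lambda,y)=\lambda(F(x,t,x+y))$. Its hypotheses follow from (2), (5), (iii), (iv) and (vi), since (a) means that $\dim B(x)\le1$.

By Lemma 2.2, $\widehat G$ is acyclic.

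*Step 4: the contradiction.* Choose $\rho>\max_{y\in E}|y|$. For $z\in\mathbb S^{n-1}$, let $p(z)$ be the point of $E$ nearest to $\rho z$, and put
$$w(z)=\frac{\rho z-p(z)}{|\rho z-p(z)|}.$$
The mappings $p$ and $w$ are continuous. Since $w(z)\cdot z>0$, the mapping $w$ is homotopic to the identity of $\mathbb S^{n-1}$. Also $w(z)\cdot(y-p(z))\le0$ for all $y\in E$, so $w(z)\in Z(p(z),t)$ for every $t\in T(p(z))$.

Let $\Omega$ be the compact set of pairs $(z,g)\in\mathbb S^{n-1}\times\widehat G$ for which the first component of $g$ is $(p(z),w(z))$. The fiber of the projection $\pi:\Omega\to\mathbb S^{n-1}$ over $z$ is a point or a copy of $T(p(z))$. By Lemma 2.2, $\pi$ induces an isomorphism in reduced cohomology.

But $\pi$ is homotopic to $w\circ\pi$, which factors through the acyclic space $\widehat G$. So $\pi$ induces zero. This is impossible, because $\widetilde H^{n-1}(\mathbb S^{n-1})\ne0$. □

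**Remark 3.1.** Under (iii) and (iv), if $T$ is single-valued or $Y=\mathbb R$, then $\Sigma(Q)=\bigcap_{y\in Q}\Sigma(\{y\})$ for every polytope $Q$; in the scalar case this is Lemma 2.1. In these cases (v) is exactly the closedness condition of Long and Huang, and (vi) holds with $U=\varnothing$. In general, (v) holds whenever $\Sigma(N)$ is closed for all finite $N$, by the compactness of $T(x)$.

If $U=E$, then (v) is automatic, since $\Sigma(Q)$ is the projection of a compact set. This case is an existence theorem of the familiar upper semicontinuous kind, and no novelty is claimed for it.

**Remark 3.2.** For compact-valued $T$, Theorem 3.1 also contains the weak conclusion given by the argument of Long and Huang. Assume (i), (ii) and (iv), let each $T(x)$ be nonempty and compact, and let each $\Sigma(\{y\})$ be closed. Apply the theorem to the scalar problem with zero operator and
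$$\widetilde h(y,x)=\max_{t\in T(x),\ \lambda\in B(x)}\lambda(F(x,t,y)).$$
By (2), its solutions are the weak solutions of (1).

**Corollary 3.1.** *If* (i)–(v) *hold and $\dim Y\le2$, then GVQVI* (1) *is solvable.*

*Proof.* Condition (vi)(a) holds everywhere, so we may take $U=\varnothing$. □

**Corollary 3.2.** *Suppose that every $K^{-1}(y)$ is open in $E$. Then compactness of $E$ in Theorem 3.1 can be replaced by the following condition. There are a compact set $E_0\subseteq E$ and a polytope $Q_0\subseteq E$ such that $K(x)\cap Q_0\ne\varnothing$ for $x\in E\setminus E_0$, and $x\notin\Sigma(K(x)\cap Q_0)$ for $x\in S\setminus E_0$.*

*Proof.* Suppose that there is no solution. In Step 1, cover only $E_0$ by finitely many sets $V_{x_j}$, and let $Q=\operatorname{co}(Q_0\cup\bigcup_jN_{x_j})$. The restricted problem on $Q$ satisfies the hypotheses of Theorem 3.1 and has no solution, a contradiction. □

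The remaining results use one family of problems. Fix a closed convex cone $C\ne Y$, a point $e\in\operatorname{int}C$, and a nonempty compact convex set $T_0\subseteq L(\mathbb R^n,Y)$. Put
$$E=[-1,1]^n,\qquad K(x)=E,\qquad C(x)=C,\qquad\eta(y,x)=\tfrac12(y-x),\qquad h=0.$$
For a continuous mapping $\gamma:E\setminus\{0\}\to\mathbb R^n\setminus\{0\}$, define
$$T(0)=T_0,\qquad T(x)=\{u\mapsto(\gamma(x)\cdot u)e\}\quad\text{for }x\ne0.\tag{8}$$
Conditions (i)–(iv) hold, and the data are semicontinuous on $E\setminus\{0\}$. Identifying $\mathbb R^n$ with its dual, set
$$\Gamma=\{\lambda\circ t:t\in T_0,\ \lambda\in C^*\setminus\{0\}\}\subseteq\mathbb R^n.$$

**Lemma 3.1.** *For the problem* (8), *the following statements hold.*

(a) *If $\Gamma$ contains every limit point of $\gamma(x)/|\gamma(x)|$ as $x\to0$, then $\Sigma(N)$ is closed for every $N\subseteq E$.*

(b) *If $\gamma(x)=x$ and $0\notin\Gamma$, then there is no solution.*

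*Proof.* (a) A point $x\ne0$ lies in $\Sigma(N)$ exactly when $\gamma(x)\cdot(y-x)\ge0$ for all $y\in N$. So only the limit point $0$ needs attention. Let nonzero $x_k\in\Sigma(N)$ tend to $0$. Passing to a subsequence, we have $\gamma(x_k)/|\gamma(x_k)|\to\lambda\circ t\in\Gamma$. Then $\lambda(\langle t,y\rangle)\ge0$ for all $y\in N$, and (2) gives $0\in\Sigma(N)$.

(b) At $x\ne0$, the test point $y=0$ violates (1). Let $t\in T_0$. The compact convex set $\{\lambda\circ t:\lambda\in C^*,\ \lambda(e)=1\}$ misses $0$. Strict separation and (2) give $y\in E$ with $\langle t,y\rangle\in-\operatorname{int}C$. So $0$ is not a solution either. □

**Example 3.1.** In (8), let $n=2$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Let $\gamma(x)=(x_1,|x_2|)$, and let $T_0=\{t_s:0\le s\le1\}$, where
$$\langle t_s,u\rangle=\big((s-1)u_1+su_2,\ su_1+(1-s)u_2\big).$$
The rows of $t_0$ are $(-1,0)$ and $(0,1)$, and those of $t_1$ are $(0,1)$ and $(1,0)$. Hence $\Gamma$ contains the closed upper unit semicircle, and (v) holds by Lemma 3.1. Corollary 3.1 applies, and indeed $(0,-1)$ is a solution.

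As $x\to0$, the single element of $T(x)$ tends to $0\notin T_0$. So $T$ has no upper semicontinuous selection with nonempty values. Moreover, for each $\lambda=(1-\mu,\mu)$, $0\le\mu\le1$, the set
$$\{x\in E:\max_{t\in T(x)}\lambda(\langle t,y-x\rangle)\ge0\}$$
fails to be closed for some $y\in E$. If $\mu<1$, take $y=(\varepsilon,-1)$ with $0<\varepsilon<1-\mu$. The set then contains $(\delta,0)$ for $0<\delta<\varepsilon$, but not $0$. If $\mu=1$, take $y=(-1,-1)$ and the points $(-\delta,0)$. Thus no linear scalarization satisfies the scalar closedness condition.

**Example 3.2.** Keep the data of Example 3.1, but take $\gamma(x)=x$. For any $y\in E$, either the first component of $\langle t_0,y\rangle$ or the second component of $\langle t_1,y\rangle$ is nonnegative. Hence
$$\Sigma(\{y\})=\{x\in E:x\cdot(y-x)\ge0\}$$
is closed, and all the hypotheses of [Long and Huang 2008, Theorem 3.1] hold.

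There is no solution. At $x\ne0$, take $y=0$. At $x=0$ with the operator $t_s$, take $y=(1-2s,-1)$; both components of $\langle t_s,y\rangle$ equal $-(2s^2-2s+1)<0$.

So that theorem is false as stated. Likewise, polytopes cannot be replaced by points in (v), even when (a), (b) and (c) all hold.

**Theorem 3.2.** *Let $C\ne Y$ be a closed convex cone with nonempty interior. The following statements are equivalent:*

(A) *$\dim C^*\le2$;*

(B) *every GVQVI* (1) *with $C(x)=C$ for all $x$ that satisfies* (i)–(v) *is solvable.*

*If* (A) *fails, there is a counterexample on $[-1,1]^3$ with constant $K$, in which $T$ is single-valued and continuous except at one point.*

*Proof.* Theorem 3.1 shows that (A) implies (B). Let $\dim C^*\ge3$. By Lemma 3.1 with $\gamma(x)=x$, it suffices to find a compact convex $T_0\subseteq L(\mathbb R^3,Y)$ with $\Gamma=\mathbb R^3\setminus\{0\}$.

Fix $e\in\operatorname{int}C$. Choose three linearly independent elements of $C^*$ and a three-dimensional subspace $Y_0\ni e$ on which they remain independent. The restrictions to $Y_0$ of the functionals $\lambda\in C^*$ with $\lambda(e)=1$ form a compact convex set $B_0$. It has nonempty interior in the plane $\Pi=\{\mu\in Y_0^*:\mu(e)=1\}$.

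Identify $\mathbb R^3$ isometrically with $V=\{v\in\mathbb R^4:\sum_jv_j=0\}$. Linear operators $t:V\to Y_0$ correspond linearly and bijectively to affine mappings $a:\Pi\to V$, through $a(\mu)=\mu\circ t$.

The set $B_0$ is the closed convex hull of its exposed points, so it has three noncollinear exposed points $p_1,p_2,p_3$. Let $p_4$ be an interior point. For $j\le3$, choose an affine function $\ell_j$ that vanishes at $p_j$ and is negative on $B_0\setminus\{p_j\}$. Put
$$R_j=\{\mu\in B_0:\ell_j(\mu)\ge-\delta\}\quad(j\le3),\qquad R_4=\{\mu\in B_0:\ell_j(\mu)\le-\delta\text{ for all }j\le3\}.$$
These compact convex sets cover $B_0$, and the first three shrink to $p_1,p_2,p_3$ as $\delta\to0$. Fix $\delta>0$ so small that no line meets all three of $R_1,R_2,R_3$, and that each $p_j$, $j\le4$, lies only in $R_j$.

Let $\mathcal A$ be the set of affine mappings $a:\Pi\to V$ such that $a_j>0$ on $R_j$ for $j=1,\dots,4$. It is open and convex, and no member of $\mathcal A$ vanishes at a point of $B_0$.

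We claim that if $v\in V$ and $v_j>0$, then $a(p_j)=v$ for some $a\in\mathcal A$. For $i\ne j$, let $O_i$ be the set of linear forms on the plane $\Pi-p_j$ that are positive on $R_i-p_j$. Since $p_j\notin R_i$, it is a nonempty open convex cone.

Suppose that $0\notin\sum_{i\ne j}O_i$. Separation gives $u\ne0$ in $\Pi-p_j$ with $g(u)\ge0$ for all $g\in O_i$ and all $i\ne j$. By the bipolar theorem, $u$ lies in each of the closed convex cones $\mathbb R_+(R_i-p_j)$. The line $p_j+\mathbb Ru$ then meets all four sets $R_i$, contrary to the choice of $\delta$.

So there are $g_i\in O_i$, $i\ne j$, with sum $0$. Put $g_j=0$ and
$$a_i(\mu)=v_i+\rho\,g_i(\mu-p_j),\qquad i=1,\dots,4.$$
For large $\rho$, we have $a\in\mathcal A$ and $a(p_j)=v$. This proves the claim.

Every nonzero $v\in V$ has a positive coordinate. The four evaluations $a\mapsto a(p_j)$ are linear surjections onto $V$, hence open. By the claim and compactness, there are finitely many closed balls in $\mathcal A$ whose images under these evaluations cover the unit sphere of $V$. Let $T_0$ be the set of operators corresponding to the convex hull of these balls. It is compact and convex, and $\Gamma=V\setminus\{0\}$. □

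In particular, for a pointed closed convex cone with nonempty interior in $\mathbb R^l$, conditions (i)–(v) always yield a solution exactly when $l\le2$. The last example shows that none of the three bounds in (vi) can be increased.

**Example 3.3.** In (8), let $n=3$, $Y=\mathbb R^3$, $C=\mathbb R^3_+$, $e=(1,1,1)$ and $\gamma(x)=x$. Define a bilinear mapping $\beta:\mathbb R^3\times\mathbb R^3\to\mathbb R^3$ by
$$\beta_k(s,\lambda)=s_i\lambda_j+s_j\lambda_i-\tfrac12\,s\cdot\lambda,\qquad\{i,j,k\}=\{1,2,3\}.$$
Let $t_s$ be the operator with $\lambda\circ t_s=\beta(s,\lambda)$ for all $\lambda$, and let $T_0$ be the triangle
$$T_0=\{t_s:s\in\mathbb R^3_+,\ s_1+s_2+s_3=1\}.$$
Then $\Gamma=\{\beta(s,\lambda):s,\lambda\in\mathbb R^3_+\setminus\{0\}\}$. We show that $\Gamma=\mathbb R^3\setminus\{0\}$.

Suppose that $\beta(s,\lambda)=0$ with $s,\lambda\in\mathbb R^3_+\setminus\{0\}$, and put $\alpha=\frac12s\cdot\lambda$. The nonzero matrix $s\lambda^{\mathsf T}+\lambda s^{\mathsf T}$ has all its off-diagonal entries equal to $\alpha$. Its diagonal entries $d_k=2s_k\lambda_k\ge0$ have sum $4\alpha$. Thus $\alpha>0$. For $i\ne j$,
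$$d_id_j\le(s_i\lambda_j+s_j\lambda_i)^2=\alpha^2,$$
so $d_1d_2d_3\le\alpha^3$. The determinant of the matrix is therefore
$$d_1d_2d_3+2\alpha^3-\alpha^2(d_1+d_2+d_3)\le-\alpha^3<0.$$
This is impossible, since its rank is at most two.

Now let $v\ne0$. By symmetry, we may assume that $v_1$ is its smallest coordinate. If $v_1\le0$, then $\beta(s,\lambda)=v$ for
$$s=(1,0,0),\qquad\lambda=(-2v_1,\ v_3-v_1,\ v_2-v_1).$$
If $v_1>0$, the intermediate value theorem gives $\tau>0$ with $2\tau(v_2+\tau)=(v_1+\tau)(v_3+\tau)$. Put $w_k=v_k+\tau$ and
$$s=(w_2,w_1,0),\qquad\lambda=(0,\ w_3/w_2,\ 1).$$
Then $s\cdot\lambda=2\tau$ and $\beta(s,\lambda)=v$.

By Lemma 3.1, conditions (i)–(v) hold and there is no solution. The data are semicontinuous on $E\setminus\{0\}$, and at the origin
$$\dim C(0)^*=3,\qquad\dim T(0)=2,\qquad\dim K(0)=3.$$
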